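# CLARKE'S TANGENT CONES AND THE TANGENT BUNDLES OF TOPOLOGICALLY EMBEDDED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

*Key words:* Tangent cones, normal cones, regular sets, vector bundles, light open mappings, hairy ball theorem.

## 1. INTRODUCTION

CONSIDER a closed set $C\subset\mathbf R^n$ and a point $z\in C$. A vector $\xi$ is a *proximal normal* at $z$ if, for some $t>0$, $z$ is a point of $C$ nearest to $z+t\xi$. Clarke's *normal cone* $N_C(z)$ is the closed convex hull of all limits of proximal normals at points $z_j\to z$, and his *tangent cone* is the polar

$$T_C(z)=\{v\mid \langle v,\xi\rangle\le0\text{ for all }\xi\in N_C(z)\}\tag{1.1}$$

(see [1; 2, Chapter 6]). It lies in the *contingent cone* $K_C(z)$, which is made up of the limits of quotients $(z_j-z)/t_j$ with $z_j\in C$ and $t_j\downarrow0$. The set $C$ is *regular* if the two cones agree at all its points.

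Rockafellar [3] showed that a tangent cone of full dimension dictates the local shape of the set. If $\operatorname{int}T_C(z)\ne\varnothing$, then near $z$ the set is an $n$-manifold whose boundary, if any, is Lipschitzian, and the multifunction $N_C$ is closed at $z$. He also showed that closedness can fail for cones of lower dimension. Suppose, however, that a compact set $C$ is known to be a topological manifold, that $N_C$ is closed, and that the tangent cones are subspaces of a fixed dimension $k$. They then vary continuously and form a vector bundle, which we call the *Clarke bundle* of $C$. For a $C^1$ submanifold this is the usual tangent bundle. What does it have to do with the manifold in general?

We say that a real vector bundle $E$ over a compact manifold $M$ is *realized* by a topological embedding $F:M\to\mathbf R^n$ if $F(M)$ has a Clarke bundle whose pullback is isomorphic to $E$. It is *regularly realized* if $F(M)$ is also regular. In that case $F(M)$ has continuously turning tangent planes in the elementary sense.

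Our aim is to find the bundles that occur when $M$ is a closed (compact, without boundary), connected, piecewise linear manifold of dimension $d$, the codimension being unrestricted. If $d\ge3$, every vector bundle is realized, whatever its rank (Theorem 2). This is false for the 2-sphere, on which a hairy ball theorem for two-sided Clarke tangent fields holds in every topological embedding (Theorem 3). For regular realizations the answer is complete for all $d\ge2$ (Theorem 4). The rank must be $d$ and the first Stiefel–Whitney class must be that of $M$. Every such bundle occurs, except for two bundles over the 2-sphere and one over the projective plane. In particular, there is a manifold with continuously turning tangent planes that admits no differentiable structure, and there is a 4-sphere whose tangent planes form a trivial bundle.

Earlier work has sought conditions on tangent cones that force a set to be a $C^1$ submanifold. For a set that is locally a Lipschitzian graph, it suffices that Clarke's cones have the dimension of the graph [4]. Gluck [5] and Bigolin and Greco [6] give criteria involving limits of secants. Ghomi and Howard [7] prove that a locally closed set whose contingent cones are continuously varying hyperplanes is a union of $C^1$ hypersurfaces. In higher codimension the complex curve $w^2=z^3$ is a familiar example with continuous tangent planes that is not $C^1$; see [8] for criteria among definable sets. Branched local coordinates associated with a vector bundle also appear in the work of Heinonen and Sullivan [9]. The question of which bundles arise from tangent cones does not seem to have been considered.

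The constructions rest on an embedding theorem (Theorem 1), in which Whitney's general position argument is carried out with charts that are not one-to-one. The charts come from the dimension-raising mappings of Wilson [10] and Walsh [11] and, in the regular case, from ideas of Haefliger [12], Thurston [13] and Alexander [14].

## 2. EMBEDDINGS BUILT FROM OPEN CHARTS

Throughout, "smooth" means $C^\infty$. A continuous mapping is *light* if its fibers are totally disconnected, and *discrete* if they are discrete. An *open atlas of rank $m$* on a compact manifold $M$ is a family of light open mappings $\phi:U\to\mathbf R^m$, called *charts*, whose open domains cover $M$ and which are compatible in the following sense. If $x$ is in the domains of $\phi$ and $\psi$, then

$$\psi=g\circ\phi\quad\text{near }x\tag{2.1}$$

for a smooth diffeomorphism $g$ between neighborhoods of $\phi(x)$ and $\psi(x)$. The number $m$ need not be the dimension of $M$.

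Because $\phi$ is open, the germ of $g$ is unique. The matrices $Dg(\phi(x))$ therefore form a continuous cocycle and define a vector bundle $V$ of rank $m$, the *bundle of the atlas*.

Let $\mathcal A$ be the algebra of functions that have the form $b\circ\phi$ near each point, with $b$ smooth and $\phi$ a chart. Each $u\in\mathcal A$ has a differential $du$, which is a continuous section of $V^*$. By the openness of the charts, $du$ vanishes wherever $u$ has a local minimum.

The algebra $\mathcal A$ contains cutoff functions. Indeed, since $\phi$ is light, a point $x$ has arbitrarily small open neighborhoods $U$ with $\phi(x)\notin\phi(\partial U)$. Take a smooth $b:\mathbf R^m\to[0,1]$ that equals 1 near $\phi(x)$ and vanishes near $\phi(\partial U)$. The function equal to $b\circ\phi$ on $U$ and to 0 elsewhere belongs to $\mathcal A$. Consequently, for two disjoint compact sets there is a function in $\mathcal A$ equal to 1 on the first and 0 on the second.

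**THEOREM 1.** Let the compact manifold $M$ have an open atlas of rank $m$ with bundle $V$, and let $n\ge2m+1$. Then every subbundle $E$ of $V$ is realized in $\mathbf R^n$. If the charts are discrete, $V$ is regularly realized in $\mathbf R^n$.

*Proof.* Give $V$ a metric. Consider pairs $(F,L)$, where $F:M\to\mathbf R^n$ is continuous and $L$ is a continuous family of linear maps $L_x:E_x\to\mathbf R^n$. Let $\mathcal B$ be the uniform closure of the set of pairs $(F,dF|E)$ with $F\in\mathcal A^n$. Let $\mathcal O$ be the open subset of this Banach space in which every $L_x$ is injective. We show that a generic element of $\mathcal O$ has the required properties.

*Immersions.* Call $F\in\mathcal A^n$ an *immersion* if $dF$ is injective on each fiber of $V$. By multiplying finitely many charts by cutoff functions, one gets an immersion $G\in\mathcal A^N$ for some $N$. Then for any $F\in\mathcal A^n$,

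$$F+\Lambda G\ \text{ is an immersion for almost every }n\times N\text{ matrix }\Lambda.\tag{2.2}$$

To see this, cover $M$ by finitely many open sets on which $F$ and $G$ are smooth functions of a chart. The equation $dF_x(w)+\Lambda\,dG_x(w)=0$, with $|w|=1$, imposes $n$ independent conditions on $\Lambda$. These depend smoothly on the $2m-1<n$ parameters $(\phi(x),w)$, so the exceptional matrices form a null set. In particular $\mathcal O\ne\varnothing$.

An immersion $F$ has the following property:

$$\begin{gathered}\text{for a dense set of }y\in M,\text{ every vector orthogonal to }dF_y(V_y)\\ \text{is a proximal normal to }F(M)\text{ at }F(y).\end{gathered}\tag{2.3}$$

Indeed, $M$ has a finite open cover by sets $U_i$ such that $K_i=F(\overline U_i)$ lies in a smooth embedded $m$-manifold $S_i$ and $F:U_i\to S_i$ is open. Let $U$ be a nonempty open subset of, say, $U_1$. The boundaries in $S_1$ of the sets $K_i\cap S_1$ are closed and nowhere dense, so some $z\in F(U)$ lies on none of them. For each $i$, either $z\notin K_i$, or $S_i$ contains a neighborhood of $z$ in $S_1$ and hence coincides with $S_1$ near $z$. Thus $F(M)$ coincides with $S_1$ near $z$, which gives (2.3).

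*Injectivity.* For disjoint compact sets $A,A'\subset M$, the condition $F(A)\cap F(A')=\varnothing$ is open in $\mathcal B$. It is also dense. Given $F\in\mathcal A^n$, take $u\in\mathcal A$ equal to 1 on $A$ and 0 on $A'$. Then $F+uc$ satisfies the condition unless $c\in F(A')-F(A)$. The latter set is null, since it is covered by finitely many smooth images of open subsets of $\mathbf R^{2m}$. Using countably many pairs $A,A'$, we find that $F$ is generically injective.

*Existence of normals.* For $(F,L)\in\mathcal O$, let $P_x$ be the orthogonal projection on $L_x(E_x)^\perp$. Fix $x\in M$, $\xi\in\mathbf R^n$ and $\varepsilon>0$, and consider the condition

$$\begin{gathered}F(M)\text{ has a proximal normal }\xi'\text{ at a point }z\text{ with}\\ |z-F(x)|<\varepsilon,\qquad|\xi'-P_x\xi|<\varepsilon.\end{gathered}\tag{2.4}$$

This condition is open. For small $t>0$, $z$ is the only point of $F(M)$ nearest to $z+t\xi'$. If $F_j\to F$ uniformly, nearest points $z_j$ in $F_j(M)$ therefore tend to $z$, and the proximal normals $(z+t\xi'-z_j)/t$ tend to $\xi'$.

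To prove that it is dense in $\mathcal O$, start with a pair coming from $F\in\mathcal A^n$, and put $\eta=P_x\xi$. Since $n-1\ge m$, $L_x$ extends to an injective linear map $L':V_x\to\eta^\perp$. Use a chart with $\phi(x)=0$ to trivialize $V$ near $x$, and put $R=L'-dF_x$, so that $R$ vanishes on $E_x$. Let $\theta(z)=(\sin z_1,\dots,\sin z_n)$, and define

$$F'=F+\lambda^{-1}u\,\theta(\lambda R\phi),\tag{2.5}$$

where $u$ is a cutoff function equal to 1 near $x$. Then

$$dF'-dF=\lambda^{-1}\theta(\lambda R\phi)\,du+u\,D\theta(\lambda R\phi)R.$$

By the continuity of $E$, the last term is uniformly small on $E$ if the support of $u$ is small. With $u$ fixed, the other term and $F'-F$ are small for large $\lambda$. Hence $F'$ is as close to $F$ in $\mathcal B$ as we wish, while $F'(x)=F(x)$ and $dF'_x=L'$.

Now make $F'$ an immersion by (2.2), with $\Lambda$ small, and apply (2.3) at a point $y$ near $x$. The image of $V_y$ is close to $L'(V_x)$, so its orthogonal complement contains a vector close to $\eta$. This yields (2.4).

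By Baire's theorem there is $(F,L)\in\mathcal O$ such that $F$ is injective and (2.4) holds for countable dense sets of $x$ and $\xi$ and for all $\varepsilon$. With $C=F(M)$, the continuity of $F$ and $P$ gives

$$N_C(F(x))\supset L_x(E_x)^\perp\quad\text{for all }x\in M.\tag{2.6}$$

*The opposite inclusion.* Choose $F_j\in\mathcal A^n$ converging to $(F,L)$ in $\mathcal B$. Let $\xi$ be a proximal normal at $F(x)$, and put $a=F(x)+t\xi$, with $t>0$ so small that $x$ is the only minimizer of $|F-a|$. Minimizers $x_j$ of $|F_j-a|^2\in\mathcal A$ converge to $x$, and $F_j(x_j)-a$ is orthogonal to the range of $dF_j$ at $x_j$. In the limit, $\xi\perp L_x(E_x)$. Since $L$ and $F^{-1}$ are continuous, limits of proximal normals have the same property. So equality holds in (2.6), and

$$T_C(F(x))=L_x(E_x)\quad\text{for all }x\in M.\tag{2.7}$$

Thus $F$ realizes $E$.

*Regularity.* Suppose that the charts are discrete and $E=V$. Fix $x$ and a chart $\phi$ at $x$. Choose an open neighborhood $U$, with closure in the domain of $\phi$, such that $\overline U$ meets the fiber through $x$ only at $x$. Let $B$ be a ball about $\phi(x)$ that misses $\phi(\partial U)$. Suppose $H\in\mathcal A^n$ and $|dH|<\mu$ on $\overline U$, the differential being read in the chart. We claim that

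$$|H(y)-H(x)|\le\mu|\phi(y)-\phi(x)|\quad\text{for }y\in U\cap\phi^{-1}(B).\tag{2.8}$$

Put $c(t)=(1-t)\phi(y)+t\phi(x)$. The pairs $(t,y')\in[0,1]\times\overline U$ satisfying

$$\phi(y')=c(t),\qquad|H(y')-H(y)|\le\mu t|\phi(y)-\phi(x)|$$

form a compact set containing $(0,y)$. Take one with $t$ largest. Then $y'\in U$, and near $y'$ the mapping $H$ is a $\mu$-Lipschitzian function of $\phi$. If $t<1$, the openness of $\phi$ supplies a pair with larger $t$. Hence $t=1$ and $y'=x$, proving (2.8).

Apply (2.8) to $F_i-F_j$ and let $i\to\infty$. As $F_j$ is a smooth function of $\phi$ near $x$, and $j$ can be taken arbitrarily large, we obtain

$$F(y)-F(x)=L_x(\phi(y)-\phi(x))+o(|\phi(y)-\phi(x)|)\quad\text{as }y\to x.$$

Since $L_x$ is injective and $F^{-1}$ is continuous, $K_C(F(x))\subset L_x(V_x)$. By (2.7), $C$ is regular.

## 3. BUNDLES OF ARBITRARY RANK

From now on "PL" stands for piecewise linear. All smooth manifolds, and all topological manifolds of dimension at most three, carry PL structures.

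**THEOREM 2.** Let $M$ be a closed connected PL manifold of dimension $d\ge3$. Every vector bundle over $M$, of any rank $k\ge0$, is realized in $\mathbf R^{2(d+k)+1}$.

*Proof.* We use two results of Walsh [11] about such an $M$.

(a) A mapping of $M$ into a compact connected polyhedron $Q$ is homotopic to an open surjection if the image of $\pi_1(M)$ has finite index in $\pi_1(Q)$.

(b) An open mapping of $M$ onto a PL manifold of dimension at least $d$ can be approximated by light open surjections.

With $m=d+k$, these give a light open mapping $f$ of $M$ onto $S^m$. Composing $f$ with the smooth charts of the sphere, we get an open atlas of rank $m$ with bundle $V=f^*TS^m$.

The space of injective linear maps $\mathbf R^k\to\mathbf R^{d+k}$ is $(d-1)$-connected. Hence there is no obstruction to embedding the given bundle in $V$ over the $d$-dimensional complex $M$ (cf. [15]). Theorem 1 now applies.

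**COROLLARY 1.** For every $k\ge0$ there is a set in $\mathbf R^{2k+7}$, homeomorphic to the 3-sphere, whose Clarke tangent cones form a continuous field of $k$-planes.

## 4. THE TWO-DIMENSIONAL SPHERE

The restriction $d\ge3$ cannot be dropped. The next result assumes neither regularity nor the existence of a Clarke bundle.

**THEOREM 3.** Let $C\subset\mathbf R^n$ be homeomorphic to $S^2$, and let $v:C\to\mathbf R^n$ be continuous, with

$$v(z)\in T_C(z)\cap(-T_C(z))\quad\text{for all }z\in C.\tag{4.1}$$

Then $v$ vanishes somewhere.

The proof is of Poincaré–Bendixson type. Planar versions of that theory without uniqueness of solutions are known (cf. [16]). Here there is also no differentiable structure in which to draw transversals.

*Proof.* Suppose not, and normalize so that $|v|=1$. A *trajectory* is a solution of $\dot\gamma=v(\gamma)$ lying in $C$, and a *cycle* is a simple closed trajectory. Nagumo's theorem [17] says that a continuous field on a compact set, with values in the contingent cones, has a forward trajectory from every point. By (4.1), each point therefore lies on a trajectory defined on all of $\mathbf R$. Concatenations and locally uniform limits of trajectories are trajectories.

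Choose $\delta>0$ such that

$$\langle v(z),v(z')\rangle\ge\tfrac12\quad\text{when }|z-z'|\le10\delta.\tag{4.2}$$

Trajectories of duration at most $10\delta$ are then injective. Hence a noninjective trajectory contains a cycle, namely a shortest loop in a compact noninjective piece.

Fix a homeomorphism of $C$ with the round sphere, and use it to speak of closed caps in $C$. An *excursion* from a cap is a trajectory on a compact interval that meets the cap exactly at its initial and final times. We first prove:

$$\begin{gathered}\text{if caps }Q_j\text{ shrink to their center }q,\text{ and }\gamma_j\text{ is an injective}\\ \text{excursion from }Q_j,\text{ the durations of the }\gamma_j\text{ do not tend to }\infty.\end{gathered}\tag{4.3}$$

Assume that they do. Close $\gamma_j$ by an arc in $Q_j$ to form an oriented Jordan curve $J_j$. By (4.2), each piece of duration $10\delta$ contains a point farther than $2\delta$ from $q$. Thus $\gamma_j$ contains disjoint pieces of duration $2\delta$, at distance at least $\delta$ from $q$, whose number tends to infinity. By the Arzelà–Ascoli theorem we can pass to a subsequence and select two such pieces of each $\gamma_j$, both converging uniformly to one trajectory $\alpha:[-\delta,\delta]\to C\setminus\{q\}$.

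The function $\langle v(\alpha(0)),\cdot\rangle$ increases strictly along all trajectories near $\alpha$. Rescale and translate it to a function $\ell$ running from $-3$ to $3$ along $\alpha$. By the Schoenflies theorem, $C\setminus\{q\}$ has topological coordinates $(s_1,s_2)$ in which $\alpha$ is the segment $[-3,3]\times\{0\}$, with $s_1=\ell$ on it. Take a rectangle $\Pi=[-2,2]\times[-\eta,\eta]$ so thin that, in $\Pi$, the function $\ell$ increases along trajectories and $|\ell-s_1|<\frac12$.

Call an arc of $J_j$ a *crossing* if it runs from the left side of $\Pi$ to the right side and otherwise lies in the interior of $\Pi$. For large $j$, $Q_j$ misses $\Pi$ and each of the two selected pieces contains a crossing.

Consider a point of $J_j$ that lies between these crossings and has $s_1=0$. Followed from this point in either direction, $J_j$ must leave $\Pi$. It cannot meet the two crossings, so it reaches a vertical side first. The monotonicity of $\ell$ shows that this is the right side in forward time and the left side in backward time. Thus the point lies on a crossing too.

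There are only finitely many crossings. Among the selected ones and those between them, take two that are adjacent. A segment of the line $s_1=0$ joins them through the region between them, and by the preceding paragraph its interior misses $J_j$. One component of $C\setminus J_j$ then lies to the left of the lower crossing and to the right of the upper one. This is impossible for an oriented Jordan curve, and (4.3) is proved.

It follows that

$$\text{the closure of every forward or backward half-trajectory contains a cycle.}\tag{4.4}$$

We may assume the half-trajectory is injective. Let $q$ be one of its limit points. It repeatedly enters each cap about $q$ and repeatedly moves farther than $2\delta$ from $q$. It therefore contains excursions, of duration at least $\delta$, from caps shrinking to $q$. By (4.3), a subsequence converges to a trajectory of finite positive duration from $q$ to $q$, and this contains a cycle.

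In particular, some closed disk $D_0\subset C$ is bounded by a cycle. Consider all such disks contained in $D_0$. The intersection of a chain of them contains a complete trajectory, obtained as a limit of their boundary cycles. By (4.4) it contains a cycle, and the disk that this cycle bounds in $D_0$ lies in every member of the chain. Zorn's lemma gives a minimal disk $D$. Its boundary $J$ is the only cycle in $D$.

Take a complete trajectory $\gamma$ with $\gamma(0)\in D\setminus J$, and let $(a,b)$ be the largest interval about 0 on which it stays in $D\setminus J$. It is injective on this interval. If $a$ and $b$ were both finite, $\gamma[a,b]$, completed if necessary by an arc of $J$, would be another cycle in $D$. So the interval is unbounded.

At an infinite end, $\gamma$ accumulates at every point of $J$, by (4.4). At a finite end it converges to a point of $J$. Hence some $q\in J$ is an accumulation point at both ends. For caps shrinking to $q$, the excursions of $\gamma$ through time 0 are injective, and their time intervals exhaust $(a,b)$. This contradicts (4.3).

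**COROLLARY 2.** A bundle of positive rank that is realized over $S^2$ has rank two and is nontrivial.

*Proof.* Every other bundle of positive rank over $S^2$ has a nowhere vanishing section.

*Counterexample 1.* Both signs are needed in (4.1). Let $C\subset\mathbf R^3$ be the surface of revolution $r=(1-h^2)^2$, $|h|\le1$, where $r$ is the distance from the $h$-axis. Take a continuous unit tangent field that runs along the meridians away from the two cusps and turns to follow the equator. At each cusp it converges to the axial vector pointing toward the origin. That vector belongs to the Clarke cone, because this cone is the lower limit of the neighboring contingent cones [2, Theorem 6.26]. Thus $0\ne v(z)\in T_C(z)$ everywhere.

## 5. REGULAR EMBEDDINGS

The equality $w_1(E)=w_1(M)$ of first Stiefel–Whitney classes means that the orientations of the fibers of $E$ can be matched continuously with the local orientations of $M$. For a bundle of rank $d$ over a closed connected $d$-manifold, such a matching defines the Euler number $e(E)$, the sum of the indices of a section with isolated zeros. The other matching changes its sign.

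**THEOREM 4.** Let $M$ be a closed connected PL manifold of dimension $d\ge2$. A vector bundle $E$ over $M$ is regularly realized in some Euclidean space if and only if

$$\operatorname{rank}E=d,\qquad w_1(E)=w_1(M),\tag{5.1}$$

and, in the case $d=2$,

$$|e(E)|\ge\chi(M).\tag{5.2}$$

When these conditions hold, it is regularly realized in $\mathbf R^{2d+1}$.

Over a surface, the bundles satisfying (5.1) are classified by the nonnegative integer $|e(E)|$. So (5.2) excludes exactly three: those with $|e|=0$ or $1$ over the sphere, and the one with $e=0$ over the projective plane.

*Proof. Necessity.* Identify $M$ with a regular set $C$ having a Clarke bundle of rank $k$. Let $\pi_x$ be the orthogonal projection on $T_C(x)$. Choose a neighborhood $U$ of $x$ in $C$, homeomorphic to $\mathbf R^d$, such that $\pi_x$ is injective on $T_C(y)$ for all $y\in U$.

The restriction $\pi=\pi_x|U$ is discrete, since an accumulation point of a fiber would have a nonzero contingent vector in $\ker\pi_x$. It is also open. Given $y\in U$, take a small neighborhood $U'$ with $\pi(y)\notin\pi(\partial U')$. For $w\in T_C(x)$ near $\pi(y)$, the minimum of $|\pi-w|$ on $\overline {U'}$ is attained at some $y'\in U'$. It is zero, for otherwise a contingent vector at $y'$ projecting on $w-\pi(y')$ would produce smaller values.

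Let $Z_j$ be the set of $y\in U$ whose fiber has no other point at distance less than $1/j$. These sets cover $U$, and they are closed in $U$ because $\pi$ is open. One of them has interior points, by Baire's theorem, and there $\pi$ is a local homeomorphism. Hence $k=d$.

By the Černavskii–Väisälä theorem [18], a discrete open mapping between connected oriented $d$-manifolds has local degrees that are all positive or all negative. We may therefore match the local orientations of $C$ at $y$ with the orientations of $T_C(y)$ by requiring the local degree $r(y)$ of $\pi_y$ at $y$ to be positive. Regularity gives

$$z-y=\pi_y(z-y)+o(|z-y|)\quad\text{as }z\to y\text{ in }C.$$

For $y\in U$, the maps $\pi_x$ and $\pi_x\pi_y$ consequently have the same local degree at $y$. Since the former has constant sign on $U$, the matching is continuous. This proves (5.1).

Now let $d=2$. By Stoïlow's theorem (see [19]), $\pi$ has the form $\zeta\mapsto\zeta^{r(y)}$ in topological coordinates near each $y$. Thus only finitely many points $y_1,\dots,y_s$ have $r(y_i)>1$. Elsewhere $C$ is locally a continuous graph with continuously varying nonvertical tangent planes, and so it is a $C^1$ surface.

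Around $y_i$ take the disk $D_i$ lying over a small round disk centered at $\pi_{y_i}(y_i)$. Choose a section $v$ of the Clarke bundle, with isolated zeros, such that $\pi_{y_i}v(z)=\pi_{y_i}(z-y_i)$ on $D_i$. Its index at $y_i$ is $r(y_i)$. It points out of each $D_i$, so the Poincaré–Hopf theorem gives total index $\chi(M)-s$ on the remaining surface. Therefore

$$e(E)=\chi(M)+\sum_i(r(y_i)-1)\ge\chi(M).\tag{5.3}$$

*Sufficiency.* By Theorem 1, it is enough to construct an open atlas with discrete charts whose bundle is $E$.

*Branching along a submanifold.* We begin with a way of modifying such an atlas. Suppose that some chart is one-to-one on an open set, which thereby acquires a smooth structure. In this set let $\Sigma$ be a closed smooth submanifold of codimension two, with a tubular neighborhood $\Sigma\times D$, where $D\subset\mathbf C$ is the unit disk. Delete $\Sigma$ from the domains of the old charts and add the charts

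$$(y,\zeta)\mapsto(\kappa(y),\zeta^r),\tag{5.4}$$

where $\kappa$ ranges over the smooth charts of $\Sigma$ and $r\ge1$ is an integer. The result is again an open atlas with discrete charts.

The old and new bundles are identified off $\Sigma$. Over the tube both are $T\Sigma\oplus\mathbf C$, and the identification is $\mathrm{id}\oplus r\zeta^{r-1}$. If $X$ is a vector field on $\Sigma$ with nondegenerate zeros, the section $(X,\zeta)$ of the old bundle becomes $(X,r\zeta^r)$ in the new one. Its total index in the tube increases by

$$(r-1)\chi(\Sigma).\tag{5.5}$$

For $d=2$, start with a smooth atlas, let $\Sigma$ be a point, and take $r=|e(E)|-\chi(M)+1$. The new bundle has the same $w_1$ and $|e|$ as $E$, so this case is settled. Assume from here on that $d\ge3$.

*A mapping transverse to a foliation.* Place $M$ as a polyhedron in $\mathbf R^N$, and let $W$ be an open neighborhood that deformation retracts onto it. For large $N$, the pullback of $E$ to $W$ is a subbundle of $TW$. Haefliger's theorem [12] states that, on an open manifold with the homotopy type of a complex of dimension at most $d+1$, every plane field of codimension $d$ is homotopic to the tangent field of a smooth foliation. Hence $W$ has a smooth foliation $\mathcal F$ of codimension $d$ whose normal bundle $\nu$ restricts to $E$. Let $P(z)$ be the orthogonal projection on $\nu_z$.

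We now "jiggle" $M$, following Thurston [13]. Take edgewise subdivisions of mesh $\delta\to0$. The number of simplices at a vertex is bounded independently of $\delta$. Move the vertices one at a time, replacing $a$ by a point $a'\in a+\nu_a$ with $|a'-a|\le\delta$. Whenever $a$ spans a simplex with earlier vertices $a_0,\dots,a_{j-1}$, where $1\le j\le d$, require that

$$\operatorname{dist}\big(P(a)a',\ \operatorname{aff}\{P(a)a'_0,\dots,P(a)a'_{j-1}\}\big)\ge c\delta.\tag{5.6}$$

Only a bounded number of proper affine subspaces must be avoided in a $d$-dimensional ball of radius $\delta$. Comparison of volumes shows that this is possible with $c>0$ independent of $\delta$.

Extend $a\mapsto a'$ to a mapping $f$ that is affine on each simplex. For small $\delta$, it maps into $W$ and is homotopic there to the inclusion, so we may identify $E$ with $f^*\nu$. Let a $d$-simplex $\sigma$ have vertices $a_0,\dots,a_d$ in the order of treatment, and put $w_j=(a'_j-a'_0)/\delta$. Then $|w_j|\le3$, and (5.6) together with the uniform continuity of $P$ near $M$ gives

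$$|P(z)w_1\wedge\dots\wedge P(z)w_d|\ge c^d-o(1)\quad\text{for }z\in f(\sigma),$$

uniformly as $\delta\to0$. Fix $\delta$ so small that $f$ is transverse to $\mathcal F$ on every closed $d$-simplex.

After further subdivision, each $f(\sigma)$ lies in the domain of a submersion $p_\sigma$ into $\mathbf R^d$ that defines $\mathcal F$ and embeds a convex neighborhood of $f(\sigma)$ in its affine hull. Put $\phi_\sigma=p_\sigma\circ f|\sigma$. Using (5.1), fix a matching of orientations. Call $\sigma$ *positive* or *negative* according as the isomorphism $T\sigma\to E|\sigma$ induced by $df$ respects the matching or not.

We can arrange that some simplex is positive and that the number $s$ of negative simplices is even. For the first property, reverse the matching if necessary. If $s$ is then odd, subdivide a positive simplex $\sigma$ from an interior point, and send the new vertex to a point of $\operatorname{aff}f(\sigma)$ just beyond the middle of one facet. Exactly one of the $d+1$ new simplices is negative, and the other properties of $f$ are preserved.

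*Turning the negative simplices inside out.* This step is a local form of Alexander's construction of branched coverings [14]. Regard $\mathbf R^d$ as a subset of $S^d$. The sphere $\phi_\sigma(\partial\sigma)$ is bicollared, so it bounds a closed ball on either side [20]. For each negative $\sigma$, choose a homeomorphism

$$\psi_\sigma:\sigma\to S^d\setminus\phi_\sigma(\operatorname{int}\sigma),\qquad\psi_\sigma=\phi_\sigma\text{ on }\partial\sigma.\tag{5.7}$$

Together $\psi_\sigma$ and $\phi_\sigma$ form a homeomorphism from the double of $\sigma$ onto $S^d$. They therefore induce opposite orientations on $\sigma$.

In the interior of a negative simplex, use as charts the compositions of $\psi_\sigma$ with smooth charts of $S^d$. At any other point $x$, choose a submersion $p$ defining $\mathcal F$ near $f(x)$. For each negative $\sigma$ containing $x$, write $p=g_\sigma\circ p_\sigma$ near $f(x)$, with $g_\sigma$ a diffeomorphism between open sets. On a small neighborhood of $x$ in its open star, put

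$$\phi=\begin{cases}p\circ f&\text{on the positive simplices},\\ g_\sigma\circ\psi_\sigma&\text{on a negative simplex }\sigma.\end{cases}\tag{5.8}$$

The formulas agree on common faces.

These charts satisfy (2.1). That is clear inside a negative simplex. At any other point $y$, let $p$ and $p'$ be the submersions used for two charts, with $p'=g\circ p$ near $f(y)$. For each negative $\sigma$ containing $y$, one has $g'_\sigma=g\circ g_\sigma$ near $p_\sigma(f(y))=\psi_\sigma(y)$. Hence $\phi'=g\circ\phi$ near $y$.

A chart (5.8) is injective on each simplex, so it is discrete. Orient its domain by means of $p$ and the matching. The chart then preserves orientation inside every $d$-simplex. Given $y$, take a small neighborhood $U$ with $\phi(y)\notin\phi(\partial U)$. The degree of $\phi|U$ is constant on a ball about $\phi(y)$. This ball contains points of $\phi(U)$ outside the image of the $(d-1)$-skeleton, which is a null set, and at those points the degree is positive. Thus $\phi(U)$ contains the ball, and $\phi$ is open.

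*Correction of the bundle.* The bundle $V$ of this atlas is identified with $E$ outside the interiors of the negative simplices. The obstruction to extending an isomorphism from $\partial\sigma$ over a $d$-simplex $\sigma$ is an element of $\pi_{d-1}(SO(d))$. It is the class of the bundle obtained by gluing $V|\sigma$ to $E|\sigma$ over the double of $\sigma$, with base and fibers oriented compatibly on the $V$ half. By (5.7), for a negative simplex this is the class $\tau$ of $TS^d$.

We use the following standard facts [15, §23]. The class $\tau$ generates the kernel of $\pi_{d-1}(SO(d))\to\pi_{d-1}(SO(d+1))$, and it changes sign when the orientation of the fibers is reversed. For odd $d$ one has $2\tau=0$, while for even $d$ its Euler number is 2.

Suppose that the obstruction on each simplex is a multiple $k_\sigma\tau$. Since $w_1(E)=w_1(M)$, the obstruction class is then the image of

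$$\sum_\sigma k_\sigma\in\mathbf Z=H^d(M;\mathbf Z^w)\tag{5.9}$$

under the coefficient homomorphism $1\mapsto\tau$, where $\mathbf Z^w$ is the orientation system of $M$. If this image vanishes, the bundles are isomorphic [15, Part III].

In our case the sum is the even number $s$. For odd $d$, the coefficient homomorphism factors through $\mathbf Z/2$, and so $V\cong E$.

For even $d\ge4$, let $\Sigma$ be the smooth boundary of a ball in $\mathbf R^{d-1}$ with $1+s/2$ handles of index one. Then $\chi(\Sigma)=-s$. Place a small copy of $\Sigma$, with its trivial normal bundle in $\mathbf R^d$, inside a positive simplex, and apply (5.4) with $r=3$.

The loop $\zeta\mapsto\zeta^2$ in $SO(2)$ is contractible in $SO(3)$. The identification of the old and new bundles therefore extends across the tube once a trivial line is added, so the obstruction on this simplex is a multiple of $\tau$. By (5.5) its Euler number is $-2s$, and it must be $-s\tau$. The sum (5.9) is now zero. The modified atlas has bundle $E$, and the proof is complete.

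**COROLLARY 3.** Every closed connected orientable PL manifold of dimension $d\ge2$, other than $S^2$, is homeomorphic to a regular set in $\mathbf R^{2d+1}$ whose Clarke bundle is trivial of rank $d$.

This applies in particular to Kervaire's 10-manifold [21], which is not homeomorphic to any differentiable manifold.

**COROLLARY 4.** A closed connected PL manifold of dimension $d\ge2$ is homeomorphic to a regular set whose Clarke bundle exists and has a nowhere vanishing section if and only if it is neither the 2-sphere nor the projective plane.

*Proof.* For existence, apply Theorem 4 to the sum of the orientation line bundle and a trivial bundle of rank $d-1$. In the two excluded cases, (5.3) makes the Euler number nonzero.

*Counterexample 2.* The failure of Theorem 3 for the 4-sphere can be seen directly. Let $\Sigma$ be a smooth surface of genus two in the equator of $S^4\subset\mathbf R^5$. Choose a smooth $g:S^4\to\mathbf C$ having 0 as a regular value and $\Sigma$ as its zero set. Let $C\subset\mathbf R^7$ be the graph of the continuous function

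$$w=g^2/|g|^{3/2}\qquad(w=0\text{ on }\Sigma).$$

Away from $\Sigma$ this graph is smooth. Near $\Sigma$, use $g$ as the coordinate transverse to $\Sigma$. One has $|g|=|w|^2$, and the two local branches of $g$ as a function of $w\ne0$ have derivatives of order $|w|$. Hence the contingent cone over $y\in\Sigma$ is $T_y\Sigma\times\mathbf C$, and the neighboring tangent planes converge to it. By [2, Theorem 6.26], $C$ is regular and has a Clarke bundle.

The index count leading to (5.5), with $r=2$, gives the Euler number $\chi(S^4)+\chi(\Sigma)=0$. This 4-sphere therefore carries a continuous tangent field without zeros.

*Remark.* No claim is made that the ambient dimensions in Theorems 2 and 4 are least possible. We have not treated manifolds without a PL structure, nor classified the bundles realized over surfaces when regularity is dropped.
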